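\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bayesian Inference with Nonlinear Generative Models: A Short Proof of the Replica Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bereyhi, Loureiro, Krzakala, M\"uller and Schulz-Baldes used the replica method to compute the free energy of Bayesian inference from the noisy outputs of a Gaussian random field. We give a short rigorous proof of their formula for every covariance function in their class. For optimal Bayesian inference no ansatz is needed. We exchange the observations one at a time for a Gaussian side channel, minimize over a trial overlap at each step, and show that the minimum asymptotically does not move. The upper and lower bounds come from the same computation.

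For a general postulated noise variance, the original statement assumes replica symmetry. From this assumption alone we obtain the free energy, the fixed-point equations and the decoupling principle. One clause of that statement needs correction: the formula holds at the limiting overlaps, and the printed rule for selecting them fails in an explicit example.
\end{abstract}

\begin{IEEEkeywords}
Nonlinear generative models, Gaussian random fields, mutual information, replica symmetry, cavity method, decoupling principle.
\end{IEEEkeywords}

\section{Introduction}
The information carried by noisy linear measurements of a binary vector is well understood. Tanaka computed it by the replica method \cite{tanaka}, and his formula now has several proofs \cite{RP,BMDK,BM}. Nonlinear measurements are less well understood, although they underlie Sourlas' codes \cite{sourlas} and Fyodorov's encryption model \cite{fyodorov}.

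Bereyhi et al.\ \cite{source} extended Tanaka's formula to measurements given by a Gaussian random field. Their main result is an expression for the free energy under the replica symmetric (RS) ansatz \cite[Proposition~1]{source}. It comes with a decoupling principle \cite[Proposition~2]{source}, and it is asserted without the ansatz for the optimal Bayesian estimator \cite[Corollary~1]{source}. Their discussion of secure learning rests on this last case. The derivation is heuristic: it continues integer moments to zero replicas, exchanges two limits, and takes the validity of the ansatz in the optimal case from the physics literature.

In this work we prove these three statements, with one necessary correction to the first.

\subsection{Contributions and Tools}
Both of our arguments start from the effect of one additional observation, which is a scalar Gaussian integral (Appendix~\ref{app:one}).
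\begin{itemize}
\item For optimal Bayesian inference, we prove the formula unconditionally (Appendix~\ref{app:opt}). At a minimizing trial overlap, the side channel nearly attains the Gaussian bound on mutual information, and this forces the true overlap to concentrate. The proof needs no averaging over a perturbation, no differential equation for an interpolation path, and no uniqueness theorem for a partial differential equation.
\item For every postulated noise variance, we prove the formula and the decoupling principle under the RS ansatz (Appendix~\ref{app:rs}). A single comparison of the systems with $K$ and $K+1$ labels gives both.
\end{itemize}

Beyond elementary probability, we use three standard facts. In the first two, $\bs$ is a bounded random vector with covariance matrix $\bSig$, and $\bz$ is an independent standard Gaussian vector.
\begin{enumerate}
\item \emph{I-MMSE identity} \cite{GSV}: $\frac{\mathrm d}{\mathrm dr}I(\bs;\sqrt r\bs+\bz)=\frac12\E\|\bs-\E\{\bs\,|\,\sqrt r\bs+\bz\}\|^2$ for $r\ge0$. The right hand side is nonincreasing in $r$.
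\item \emph{Gaussian bound} \cite{CT}: the Gaussian law maximizes differential entropy for a given covariance. In particular, $I(\bs;\sqrt r\bs+\bz)\le\frac12\log\det(\mathbf I+r\bSig)$.
\item \emph{Efron--Stein inequality} \cite[Theorem~3.1]{BLM}: let $\ell$ be a square-integrable function of independent variables, and let $\ell_j$ be a function of all but the $j$-th of them. Then $\Var\ell\le\sum_j\E(\ell-\ell_j)^2$.
\end{enumerate}

\subsection{Notation}
For $\mathbf x,\by\in\mathbb R^d$ we write $\inner{\mathbf x;\by}=\mathbf x^{\mathsf T}\by/d$ and call it their \emph{overlap}. The average of $\phi$ under a random probability measure $\G$ is $\G\{\phi\}$. \emph{Replicas} of $\G$ are conditionally independent draws from it. The symbol $\E$ averages over all randomness, and $\Rightarrow$ is convergence in distribution. The variables $Z,Z_0,Z_1,\ldots$ are independent standard Gaussians. Logarithms are natural, and $C$ denotes constants that do not depend on the dimensions.

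\section{Statement of the Problem}
A vector of labels $\bs$, uniform on $\{\pm1\}^K$, is observed as
\begin{align}
\by=\V(\bs)+\mathbf w,\qquad \mathbf w\sim\mathcal N(\boldsymbol 0,\sigma^2\mathbf I_N),\quad\sigma>0.
\end{align}
The mapping $\V$ is known to the observer, and $\bs$, $\V$, $\mathbf w$ are independent.

\begin{definition}[Gaussian random field]
The components $\V_1,\ldots,\V_N$ of $\V$ are independent centered Gaussian processes with $\E\,\V_n(\bu)\V_n(\bu')=\Phi(\inner{\bu;\bu'})$, where
\begin{align}
\Phi(x)=\sum_{\ell\ge1}c_\ell x^\ell,\qquad c_\ell\ge0,\qquad 0<\Phi'(1)<\infty.
\end{align}
\end{definition}

This covers every nonzero field of \cite{source}, since the series there converges on the whole real axis. The linear model is $\Phi(x)=x$. Unless stated otherwise, limits are taken as $K,N\to\infty$ with $K/N\to R$, where $R\in(0,\infty)$ is the \emph{load}.

\subsection{Bayesian Inference}
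The observer uses the true prior and a postulated noise variance $\hat\sigma^2$. These define an output density $q_Y(\by|\V)$ and a posterior mean $\hat\bs$. The quantity of interest is the normalized cross entropy
\begin{align}
\Delta_N(\sigma,\hat\sigma)=-\frac1N\E\log q_Y(\by|\V).
\end{align}
The inference is \emph{optimal} when $\hat\sigma=\sigma$. In that case $\Delta_N=\frac1NI(\bs;\by|\V)+\frac12\log2\pi e\sigma^2$.

\subsection{Some Earlier Studies}
We know of no earlier rigorous proof for general $\Phi$. For the linear model with optimal inference, Korada and Macris proved an upper bound by interpolation \cite{KM}. The full formula was proved by Reeves and Pfister, who studied the information gained per observation \cite{RP}, and by Barbier, Macris, Dia and Krzakala, who used spatial coupling \cite{BMDK}. Adaptive interpolation \cite{BM,GLM} gives a more direct proof. It chooses a path for each of the two bounds, and obtains concentration by averaging over a perturbation that is transported along the path. Chen and Xia \cite{CX} instead identify the limit as the unique weak solution of a Hamilton--Jacobi equation. Short proofs exist for spiked models and related Gaussian channels \cite{EK}, \cite[Appendix~B]{CCM}. There the Hamiltonian is a Gaussian process given the signal, which is not the case here.

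Our argument borrows from these works and from the following ones. The conservation of a minimum in Appendix~\ref{app:opt} is a discrete form of the Hopf--Lax principle. The idea that overlaps concentrate at an optimizer comes from Mourrat's Hamilton--Jacobi approach \cite{mourrat,DM}; see also \cite{CI}. It is combined with the addition of fresh observations for perceptron models in \cite{CCGM}. Lemma~\ref{lem:conc} is a variant of the side-channel concentration estimates in \cite{KM,barbier,reeves}, which we derive from the Gaussian bound. Appendices~\ref{app:one} and \ref{app:rs} use the cavity method of \cite{ASS,talagrand}, which was applied to mismatched linear regression in \cite{BCPS}.

\section{Corresponding Spin Glass}
Put $\beta=1/\hat\sigma^2$, and let $\bxi(\bu)=\by-\V(\bu)$ be the residual of $\bu\in\{\pm1\}^K$. The postulated posterior is the Boltzmann distribution
\begin{align}
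\G(\bu)=\frac{e^{-\beta\|\bxi(\bu)\|^2/2}}{\mathcal Z_{K,N}},\qquad \mathcal Z_{K,N}=\sum_{\bu}e^{-\beta\|\bxi(\bu)\|^2/2}.
\end{align}
Its free energy $\mathcal F_N(\beta)=-\frac1{N\beta}\E\log\mathcal Z_{K,N}$ determines the cross entropy, because
\begin{align}
\Delta_N(\sigma,\hat\sigma)=\frac12\log2\pi\hat\sigma^2+\frac KN\log2+\beta\mathcal F_N(\beta).
\end{align}

\subsection{Main Results}
The RS ansatz says that, in the large-system limit, distinct replicas have one common overlap with each other and one with the true labels. We use it in the following precise form.

\begin{definition}[RS ansatz]\label{def:rs}
The ansatz holds with overlaps $(Q^\star,m^\star)\in[0,1]^2$ if, whenever $K,N\to\infty$ with $K/N\to R$, the replicas $\bu^1,\bu^2$ of $\G$ satisfy $\inner{\bu^1;\bu^2}\to Q^\star$ and $\inner{\bu^1;\bs}\to m^\star$ in probability.
\end{definition}

Following \cite{source}, we attach to a pair $(Q,m)$ the numbers
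\begin{subequations}\label{eq:par}
\begin{align}
g&=1+\beta[\Phi(1)-\Phi(Q)], & f&=\beta[\sigma^2+\Phi(1)+\Phi(Q)-2\Phi(m)],\\
E&=\frac{\beta\,\Phi'(m)}{Rg}, & L&=\frac{\beta f\,\Phi'(Q)}{Rg^2},
\end{align}
\end{subequations}
and, when $L\ge0$, the potential
\begin{align}
F_\beta(Q,m)=\frac12\Big[\frac fg+\log g\Big]+R\Big[mE+\frac{(1-Q)L}2-\E\log\big(2\cosh(\sqrt LZ+E)\big)\Big].
\end{align}

\begin{proposition}[RS solution]\label{prop:rs}
Let $\beta>0$, and let the RS ansatz hold with overlaps $(Q^\star,m^\star)$. Then $\beta\mathcal F_N(\beta)\to F_\beta(Q^\star,m^\star)$. Moreover, with $L$ and $E$ evaluated at this pair,
\begin{align}\label{eq:fix}
Q^\star=\E\tanh^2(\sqrt LZ+E),\qquad m^\star=\E\tanh(\sqrt LZ+E).
\end{align}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:rs}.
\end{proof}

The statement in \cite{source} also gives a rule for locating $(Q^\star,m^\star)$. Section~\ref{sec:rule} shows that this rule is false in general.

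\subsection{Decoupling Principle}
Under the same assumption, each label behaves as if it were sent over a scalar channel.

\begin{proposition}[Decoupling principle]\label{prop:dec}
In the setting of Proposition~\ref{prop:rs}, for every index $k$,
\begin{align}
(s_k,\hat s_k)\Rightarrow\big(S,\tanh(ES+\sqrt LZ)\big),
\end{align}
where $S$ is a uniform sign independent of $Z$.
\end{proposition}
\begin{proof}
This is proved together with Proposition~\ref{prop:rs} in Appendix~\ref{app:rs}.
\end{proof}

For $E>0$ this is the decoupled setting of \cite{source}, with true noise variance $L/E^2$ and postulated noise variance $1/E$.

\begin{remark}\label{rem:even}
If $\Phi$ is even, then $\G(\bu)=\G(-\bu)$, and Definition~\ref{def:rs} can hold only with $Q^\star=m^\star=0$. To describe an ordered phase, we \emph{fold} $\G$ by replacing $\bu$ with $-\bu$ whenever $\inner{\bu;\bs}<0$. Both propositions remain true if the folded measure satisfies Definition~\ref{def:rs} with $m^\star>0$ and $\hat\bs$ denotes its mean.
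\end{remark}

\subsection{Optimal Bayesian Inference}
For $\beta=1/\sigma^2$ and $Q=m$, we have $f=g$ and $L=E$. We then write
\begin{align}
\psi(m)=\frac12\log\Big(1+\frac{\Phi(1)-\Phi(m)}{\sigma^2}\Big),\qquad
E(m)=-\frac2R\psi'(m)=\frac{\Phi'(m)}{R[\sigma^2+\Phi(1)-\Phi(m)]}.
\end{align}
The function $E$ is continuous and nonnegative on $[0,1]$, and $E'>0$ on $(0,1)$. In particular, $\psi$ is concave. Let $i(r)=r-\E\log\cosh(r+\sqrt rZ)$ be the mutual information between a uniform sign $S$ and $\sqrt rS+Z$, and put
\begin{align}
\mathcal L(m)=\psi(m)+R\,i(E(m))-\frac R2(1-m)E(m).
\end{align}
Thus $F_{1/\sigma^2}(m,m)=\mathcal L(m)+\frac12-R\log2$.

\begin{proposition}[Optimal Bayesian inference]\label{prop:opt}
For all $\Phi$, $\sigma$ and $R$, and without any ansatz,
\begin{align}
\frac1NI(\bs;\by|\V)\to\min_{0\le m\le1}\mathcal L(m).
\end{align}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:opt}. It does not use Propositions~\ref{prop:rs} and \ref{prop:dec}.
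\end{proof}

By the I-MMSE identity, for $0<m<1$,
\begin{align}\label{eq:der}
\mathcal L'(m)=\frac R2E'(m)\Big[m-\E\tanh\big(\sqrt{E(m)}Z+E(m)\big)\Big].
\end{align}
The minimum may therefore be taken over $\{0,1\}$ and the zeros of the bracket. After adding $\frac12\log2\pi e\sigma^2$, this is exactly \cite[Corollary~1]{source}.

\section{Comments on the Selection Rule}\label{sec:rule}
In \cite[Proposition~1]{source}, the pair $(Q^\star,m^\star)$ is said to minimize $F_\beta$ over the solutions of \eqref{eq:fix} together with the boundary of $[0,1]^2$. We show that this can fail even when the ansatz holds. Take $\Phi(x)=x^2$, $\sigma=\beta=1$ and $R>6$.

We first verify the ansatz. At any load above $2$ we have $\E\tanh(\sqrt{E(m)}Z+E(m))\le E(m)\le m$, since $\tanh$ is odd and $1$-Lipschitz. By \eqref{eq:der} and Proposition~\ref{prop:opt}, the information rate is $\mathcal L(0)=\frac12\log2$ at both loads $R$ and $R/2$. Hence, given $N$ observations, $N$ further ones carry $\frac N2\log2+o(N)$ nats. They are independent given $\bs$, and each has mean posterior variance $2-\E\inner{\bu^1;\bu^2}^2$. By the Gaussian bound they carry at most $\frac N2\log(2-\E\inner{\bu^1;\bu^2}^2)$ nats. Thus $\E\inner{\bu^1;\bu^2}^2\to0$. As $(\bu^1,\bs)$ has the law of $(\bu^1,\bu^2)$, the ansatz holds with overlaps $(0,0)$.

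The limit of $\beta\mathcal F_N$ is therefore $F_1(0,0)=\frac12(1+\log2)-R\log2$. At the boundary point $(1,0)$ we have $g=1$, $f=3$, $E=0$ and $L=6/R$. The inequality $\log\cosh t\ge t^2/2-t^4/12$ gives
\begin{align}
F_1(1,0)\le-\frac32+\frac9R-R\log2<F_1(0,0).
\end{align}
The two-variable rule thus returns a wrong value. The one-variable rule for optimal inference is correct, by Proposition~\ref{prop:opt}.

\section{Conclusions and Final Remarks}
The replica formula of \cite{source} is exact for optimal Bayesian inference. With a mismatched noise variance, it is exact at the limiting overlaps whenever the RS ansatz holds. Like \cite{source}, we do not determine the mismatched parameters for which the ansatz is valid.

The all-or-nothing law for higher-order fields is stated in \cite{source} as a conjecture, and we do not claim it. Indeed, Proposition~\ref{prop:opt} bounds the information rate by $\mathcal L(1)=R\,i(E(1))<R\log2$. For a field of fixed order, the rate $R\log2$ of perfect learning is therefore only an approximation.

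\appendices

\section{Adding One Observation}\label{app:one}
We first note that averages under a random measure can be read from finitely many replicas.

\begin{lemma}\label{lem:sample}
Let $\mu_N$ and $\mu$ be random probability measures on $\mathbb R^d$, with replicas $X_N^a$ and $X^a$. Suppose that $(X_N^1,\ldots,X_N^t)\Rightarrow(X^1,\ldots,X^t)$ for every $t$. If $\phi$ is a continuous vector-valued function with $\limsup_N\E\|\phi(X_N^1)\|^2<\infty$, then $\mu_N\{\phi\}\Rightarrow\mu\{\phi\}$.
\end{lemma}
\begin{proof}
For fixed $t$, the sample mean $\frac1t\sum_{a\le t}\phi(X_N^a)$ converges in distribution to $\frac1t\sum_{a\le t}\phi(X^a)$. The former is within $C/\sqrt t$ of $\mu_N\{\phi\}$ in $L^2$ for all large $N$. By Fatou's lemma, the latter is within $C/\sqrt t$ of $\mu\{\phi\}$. Let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $(\bs,\G)$ be any sequence of random label vectors and random measures on $\{\pm1\}^K$ such that $\inner{\bu^1;\bu^2}\to Q$ and $\inner{\bu^1;\bs}\to m$ in probability. Let $\xi(\bu)=w_0+\V_0(\bs)-\V_0(\bu)$, where the noise $w_0$ and the field component $\V_0$ are independent of $(\bs,\G)$. Then, with $f$ and $g$ as in \eqref{eq:par},
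\begin{align}
-\E\log\G\{e^{-\beta\xi^2/2}\}\to\frac12\Big[\frac fg+\log g\Big].
\end{align}
\end{lemma}
\begin{proof}
Given $\bs$ and the replicas, the variables $\xi(\bu^a)$ are centered and jointly Gaussian, with covariances
\[
\sigma^2+\Phi(1)-\Phi(\inner{\bu^a;\bs})-\Phi(\inner{\bu^b;\bs})+\Phi(\inner{\bu^a;\bu^b}).
\]
These tend to $f/\beta$ for $a\ne b$ and to $(f+g-1)/\beta$ for $a=b$. The limit is positive semidefinite for any number of replicas, so $f\ge0$. Hence, jointly in $a$,
\begin{align}\label{eq:xi}
\xi(\bu^a)\Rightarrow\sqrt{f/\beta}\,Z_0+\sqrt{(g-1)/\beta}\,Z_a.
\end{align}
Lemma~\ref{lem:sample} and integration over $Z_a$ give $\G\{e^{-\beta\xi^2/2}\}\Rightarrow g^{-1/2}e^{-fZ_0^2/(2g)}$. By Jensen's inequality, $0\le-\log\G\{e^{-\beta\xi^2/2}\}\le\frac\beta2\G\{\xi^2\}$. The last term is bounded in $L^2$, so the expectations converge.
\end{proof}

\section{Derivations for Optimal Bayesian Inference}\label{app:opt}
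For $0\le n\le N$ and $r\ge0$, let the data $D_{n,r}$ consist of $(\V_j,y_j)_{j\le n}$ and the side observation $\sqrt r\bs+\bz$, where $\bz$ is an independent standard Gaussian vector. Let $\bu$ be a replica of the posterior given $D_{n,r}$, and put
\[
I_n(r)=I(\bs;D_{n,r}),\qquad q_n(r)=\E\inner{\bs;\bu}.
\]
Given the data, $\bs$ and $\bu$ are independent and identically distributed. Hence $q_n(r)\in[0,1]$, and the minimum mean squared error is $K(1-q_n(r))$. The I-MMSE identity, applied conditionally on the first $n$ observations, and the Gaussian bound give
\begin{align}\label{eq:basic}
I_n'(r)=\frac K2\big(1-q_n(r)\big),\qquad 0\le I_{n+1}(r)-I_n(r)\le\psi(0).
\end{align}
Thus $I_n$ is concave and $K/2$-Lipschitz. Also, $I_0(r)=K\,i(r)$ and $I_N(0)=I(\bs;\by|\V)$.

\subsection{Concentration from the Gaussian Bound}
The overlap concentrates wherever $I_n$ stays close to its tangent.

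\begin{lemma}\label{lem:conc}
For $\delta>0$, let $\eta=1-q_n(r)-\frac2{K\delta}[I_n(r+\delta)-I_n(r)]$, which lies in $[0,1]$. Then
\begin{align}
\E\,|\inner{\bs;\bu}-q_n(r)|\le4\sqrt\eta+\frac C{\delta\sqrt K},
\end{align}
where $C$ depends only on $\Phi$, $\sigma$ and upper bounds for $r+\delta$ and $N/K$.
\end{lemma}
\begin{proof}
Let $D=D_{n,r}$ and $D'=(D,\sqrt\delta\bs+\bz')$, with fresh noise $\bz'$. Signal-to-noise ratios of independent Gaussian channels add, so $I(\bs;D')=I_n(r+\delta)$. Put
\[
\ell=-\log\Pr(\bs|D),\qquad\ell'=-\log\Pr(\bs|D'),\qquad J=\E\{\ell-\ell'\,|\,D\}.
\]
Then $J$ is the mutual information of the new channel when its input law is the posterior given $D$, and $\E J=I_n(r+\delta)-I_n(r)$.

We claim that $\Var J\le CK$. Write $\ell=\log\sum_{\bu}\exp\sum_j[a_j(\bs)-a_j(\bu)]$. Here $j$ runs over the $n+K$ scalar observations, and $a_j(\bu)\ge0$ is the squared residual divided by twice the noise variance. The law of $\ell$ given $\bs$ does not depend on $\bs$, because coordinatewise multiplication by $\bs$ preserves overlaps. We may thus fix $\bs$. The functions $a_j$ are then independent, with $\E a_j(\bu)^2\le C$ for every $\bu$. Let $\ell_j$ and $\G_j$ be the value of $\ell$ and the posterior when observation $j$ is omitted. By Jensen's inequality,
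\[
|\ell-\ell_j|=\big|a_j(\bs)+\log\G_j\{e^{-a_j}\}\big|\le a_j(\bs)+\G_j\{a_j\}.
\]
As $\G_j$ is independent of $a_j$, the right hand side is bounded in $L^2$. The Efron--Stein inequality gives $\Var\ell\le CK$. The same holds for $\ell'$, and the claim follows.

Now let $\hat\bs$ and $\bSig$ be the posterior mean and covariance given $D$. Let $\lambda_1\ge\cdots\ge\lambda_K$ be the eigenvalues of $\bSig$. Put $\hat q=\inner{\hat\bs;\hat\bs}$, so that $\tr\bSig=K(1-\hat q)$ and $\E\hat q=q_n(r)$. The variable $X=1-\hat q-2J/(K\delta)$ has mean $\eta$. The Gaussian bound and $\log(1+t)\le\min\{t,(1+t)/2\}$ give
\begin{align}
K\delta X\ge\sum_{k}\big[\delta\lambda_k-\log(1+\delta\lambda_k)\big]\ge\max\Big\{0,\frac{\delta\lambda_1-1}2\Big\}.
\end{align}
Since $X\ge0$, we have $\E|X-\eta|\le2\eta$. With the claim, this yields
\[
\E|\hat q-q_n(r)|\le2\eta+\frac C{\delta\sqrt K}.
\]
Given $D$, the variable $\bs^{\mathsf T}\bu$ has mean $K\hat q$ and variance $\E\{\bu^{\mathsf T}\bSig\bu|D\}+\hat\bs^{\mathsf T}\bSig\hat\bs\le2K\lambda_1$. Therefore
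\[
\E(\inner{\bs;\bu}-\hat q)^2\le\frac{2\,\E\lambda_1}K\le4\eta+\frac2{K\delta}.
\]
The last two displays prove the lemma.
\end{proof}

\subsection{The Overlap at a Minimizer}
For a trial overlap $m\in[0,1]$, we replace each of the last $N-n$ observations by the amount $RE(m)/K$ of signal-to-noise ratio in the side channel. Define
\begin{subequations}
\begin{gather}
r_n(m)=\frac{N-n}KRE(m),\qquad b(m)=\psi(m)-\frac R2(1-m)E(m),\\
\Lambda_n(m)=I_n(r_n(m))+(N-n)\,b(m).
\end{gather}
\end{subequations}
Each $\Lambda_n$ is continuous. The function $\Lambda_N$ is the constant $I(\bs;\by|\V)$, and $\Lambda_0/N\to\mathcal L$ uniformly. Proposition~\ref{prop:opt} is thus equivalent to
\begin{align}\label{eq:goal}
\min\Lambda_N-\min\Lambda_0=o(N).
\end{align}

\begin{lemma}\label{lem:min}
Fix $\tau\in[0,1)$ and let $n=\lfloor\tau N\rfloor$. Let $\tilde m$ minimize $\Lambda_j$, where $j\in\{n,n+1\}$, and consider a subsequence along which $\tilde m\to m$. If $\tilde r\ge0$ and $\tilde r\to(1-\tau)E(m)$, then $\E|\inner{\bs;\bu}-m|\to0$ for the data $D_{n,\tilde r}$.
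\end{lemma}
\begin{proof}
Fix $m'\in[0,1]$ with $m'\ne m$. The tangent inequality $\psi(m')\le\psi(\tilde m)+\psi'(\tilde m)(m'-\tilde m)$ can be rewritten as $b(\tilde m)-b(m')\ge\frac R2(1-m')[E(m')-E(\tilde m)]$. Hence $\Lambda_j(m')\ge\Lambda_j(\tilde m)$ implies
\[
I_j(r_j(m'))-I_j(r_j(\tilde m))\ge\frac K2(1-m')\,[r_j(m')-r_j(\tilde m)].
\]
Put $\delta=r_j(m')-\tilde r$. Its limit $(1-\tau)[E(m')-E(m)]$ is nonzero and has the sign of $m'-m$. By \eqref{eq:basic}, replacing $I_j$ by $I_n$ and $r_j(\tilde m)$ by $\tilde r$ costs $o(K)$. Together with the concavity of $I_n$, this gives
\begin{align}\label{eq:sandwich}
(1-m')\,\delta-o(1)\le\frac2K\big[I_n(\tilde r+\delta)-I_n(\tilde r)\big]\le(1-q_n(\tilde r))\,\delta.
\end{align}
So $\limsup q_n(\tilde r)\le m'$ if $m'>m$, and $\liminf q_n(\tilde r)\ge m'$ if $m'<m$. Since $q_n\in[0,1]$, we get $q_n(\tilde r)\to m$, also when $m$ is an endpoint.

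If $m=1$ we are done, because $\inner{\bs;\bu}\le1$. Otherwise take $m'>m$. By \eqref{eq:sandwich}, Lemma~\ref{lem:conc} applies at $\tilde r$ with $\eta\le m'-m+o(1)$. Hence $\limsup\E|\inner{\bs;\bu}-m|\le4\sqrt{m'-m}$. Let $m'\downarrow m$.
\end{proof}

\subsection{Conservation of the Minimum}
Keep the setting of Lemma~\ref{lem:min}, and write $r=r_{n+1}(\tilde m)$. Since $r_n(\tilde m)-r=RE(\tilde m)/K$, the mean value theorem gives some $\tilde r\in[r,r_n(\tilde m)]$ with
\begin{align}\label{eq:step}
\Lambda_{n+1}(\tilde m)-\Lambda_n(\tilde m)=\big[I_{n+1}(r)-I_n(r)\big]-\frac R2\big(1-q_n(\tilde r)\big)E(\tilde m)-b(\tilde m).
\end{align}
Lemma~\ref{lem:min} applies at both $\tilde r$ and $r$. At $\tilde r$ it gives $q_n(\tilde r)\to m$. At $r$ it shows that the posterior $\G$ given $D_{n,r}$ satisfies the hypothesis of Lemma~\ref{lem:one} with $Q=m$, because $(\bu^1,\bu^2)$ has the law of $(\bu^1,\bs)$. With $\beta=1/\sigma^2$ we then have $f=g$, and the chain rule yields
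\[
I_{n+1}(r)-I_n(r)=\E\log\frac{e^{-\beta w_{n+1}^2/2}}{\G\{e^{-\beta\xi_{n+1}^2/2}\}}\to-\frac12+\frac12[1+\log g]=\psi(m).
\]
So \eqref{eq:step} tends to $\psi(m)-\frac R2(1-m)E(m)-b(m)=0$. This holds along every subsequence on which $\tilde m$ converges, and hence along the whole sequence.

The difference $d_N(\tau)=\min\Lambda_{n+1}-\min\Lambda_n$ is at most \eqref{eq:step} when $\tilde m$ minimizes $\Lambda_n$. It is at least \eqref{eq:step} when $\tilde m$ minimizes $\Lambda_{n+1}$. Therefore $d_N(\tau)\to0$ for every $\tau\in[0,1)$, and $|d_N|\le C$ by \eqref{eq:basic}. By dominated convergence,
\[
\frac{\min\Lambda_N-\min\Lambda_0}N=\int_0^1d_N(\tau)\,\mathrm d\tau\to0.
\]
This is \eqref{eq:goal}, and Proposition~\ref{prop:opt} is proved. \hfill$\square$

\section{Derivations under Replica Symmetry}\label{app:rs}
We now let $\beta>0$ be arbitrary, assume Definition~\ref{def:rs}, and drop the stars. Multiplying all configurations coordinatewise by $\bs$, we may assume that $\bs$ is the all-one vector. We use Chebyshev's association inequality twice: reweighting a probability measure by a decreasing function of a variable cannot increase the mean of an increasing function of that variable.

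\subsection{Overlaps of the Residuals}
Put $p=\beta f/g^2$. We claim that, in $L^2$,
\begin{align}\label{eq:res}
\beta^2\inner{\bxi(\bu^1);\bxi(\bu^2)}\to p,\qquad\beta^2\inner{\bxi(\bu^1);\bxi(\bu^1)}\to p+\beta-\beta/g.
\end{align}
The measure $\G$ is obtained from the system without observations $1$ and $2$ by reweighting with $e^{-\beta(\xi_1^2+\xi_2^2)/2}$. That system also satisfies the ansatz, so under it $\xi_1$ and $\xi_2$ converge to two independent copies of \eqref{eq:xi}. Given $Z_0$, the reweighting turns the law in \eqref{eq:xi} into
\[
\mathcal N\Big(\frac{\sqrt{f/\beta}\,Z_0}g,\ \frac{g-1}{\beta g}\Big).
\]
Let $M_i$ be the $i$-th moment of this law, and let $M_i'$ be an independent copy. Lemma~\ref{lem:sample}, applied jointly to numerator and denominator, gives $\G\{\xi_1^i\xi_2^j\}\Rightarrow M_iM_j'$. By Chebyshev's inequality, $\E\,\G\{(\xi_1^2+\xi_2^2)^t\}$ is bounded for every $t\ge1$, so all moments converge too.

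The observations are exchangeable. Hence $\inner{\bxi(\bu^1);\bxi(\bu^2)}$ has mean $\E(\G\{\xi_1\})^2\to\E M_1^2$ and second moment $\E(\G\{\xi_1\xi_2\})^2+O(1/N)\to(\E M_1^2)^2$. Likewise, the first two moments of $\inner{\bxi(\bu^1);\bxi(\bu^1)}$ tend to $\E M_2$ and $(\E M_2)^2$. Since $\beta^2\E M_1^2=p$ and $\beta^2\E M_2=p+\beta-\beta/g$, this proves \eqref{eq:res}.

\subsection{Adding One Label}
For two points of $\{\pm1\}^{K+1}$, let $x$ be the overlap of their first $K$ coordinates, and let $\epsilon,\epsilon'$ be their last coordinates. We compare two systems on this cube, with Boltzmann distributions $\G_1$ and $\G_2$.
\begin{itemize}
\item System 1 has field covariance $\Phi(x)$. Its last label is an independent uniform sign, and its partition function is $2\mathcal Z_{K,N}$.
\item System 2 has field covariance $\Phi\big(\frac{Kx+\epsilon\epsilon'}{K+1}\big)$ and partition function $\mathcal Z_{K+1,N}$.
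\end{itemize}
Both satisfy the ansatz and \eqref{eq:res}. To the field of system $j$, add an independent centered Gaussian field $\mathcal W_j$ whose $N$ independent components have covariance $\Gamma_j$, where
\begin{align}
\Gamma_1=\Phi\Big(\frac{Kx+\epsilon\epsilon'}{K+1}\Big)-\Phi\Big(\frac{Kx}{K+1}\Big),\qquad\Gamma_2=\Phi(x)-\Phi\Big(\frac{Kx}{K+1}\Big).
\end{align}
These are valid covariances, being power series in $x$ and $\epsilon\epsilon'$ with nonnegative coefficients. \emph{The two enlarged systems have the same covariance, and hence the same law.}

The addition changes the residual by $\bze(\bu)=\mathcal W_j(\bs)-\mathcal W_j(\bu)$. It thus multiplies the Boltzmann weight by $e^h$, where $h=-\beta\bxi^{\mathsf T}\bze-\frac\beta2\|\bze\|^2$. Comparing the partition functions and the means of $\epsilon$ in the enlarged systems gives
\begin{gather}
\E\log\mathcal Z_{K+1,N}-\E\log\mathcal Z_{K,N}=\log2+\E\log\G_1\{e^h\}-\E\log\G_2\{e^h\},\label{eq:cav}\\
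\frac{\G_1\{\epsilon e^h\}}{\G_1\{e^h\}}\ \text{ and }\ \frac{\G_2\{\epsilon e^h\}}{\G_2\{e^h\}}\ \text{ have the same law.}\label{eq:law}
\end{gather}

We first check integrability. The components of $\bze(\bu)$ have variance at most $C/N$. So the expectation of $e^{2h}$ over $\mathcal W_j$ is at most $\exp(C\|\bxi\|^2/N)$. By Chebyshev's inequality, the $\G_j$-average of this bound is at most its uniform average over the cube, whose expectation is at most $(1-C/N)^{-N/2}$ for large $N$. Thus $\E\,\G_j\{e^{2h}\}\le C$. Also $\E\,\G_j\{h^2\}\le C$, by \eqref{eq:res}. Since $\G_j\{h\}\le\log\G_j\{e^h\}\le\G_j\{e^h\}$, the logarithms on the right of \eqref{eq:cav} are bounded in $L^2$.

Next we find the limit law of $h$ on replicas. Uniformly, $K\Gamma_1=\epsilon\epsilon'\Phi'(x)+o(1)$ and $K\Gamma_2=x\Phi'(x)+o(1)$. Condition on system $j$ and its replicas. Up to errors that vanish in probability, $N\Cov(\zeta_n(\bu^a),\zeta_n(\bu^b))$ equals $\gamma_j(Q;\epsilon^a,\epsilon^b)$ for $a\ne b$ and $\gamma_j(1;\epsilon^a,\epsilon^a)$ for $a=b$, where
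\begin{align*}
R\,\gamma_1(x;\epsilon,\epsilon')&=\Phi'(1)-(\epsilon+\epsilon')\Phi'(m)+\epsilon\epsilon'\Phi'(x),\\
R\,\gamma_2(x;\epsilon,\epsilon')&=\Phi'(1)-2m\Phi'(m)+x\Phi'(x).
\end{align*}
By the law of large numbers, $\|\bze(\bu^a)\|^2-\gamma_j(1;\epsilon^a,\epsilon^a)\to0$ in probability. The terms $-\beta\bxi(\bu^a)^{\mathsf T}\bze(\bu^a)$ are conditionally Gaussian, and their limiting covariances are the products of the $\gamma_j$ with the limits in \eqref{eq:res}. Hence, given the signs $\epsilon^a$, the variables $h(\bu^a)$ are asymptotically distributed as
\begin{align}\label{eq:h}
U_j(\epsilon^a)+\sqrt{v_j(\epsilon^a)}\,Z_a-\frac\beta2\gamma_j(1;\epsilon^a,\epsilon^a).
\end{align}
Here $U_j$ is a centered Gaussian process on $\{\pm1\}$ with covariance $p\gamma_j(Q;\cdot,\cdot)$, independent of the $Z_a$, and
\[
v_j(\epsilon)=(p+\beta-\beta/g)\,\gamma_j(1;\epsilon,\epsilon)-p\,\gamma_j(Q;\epsilon,\epsilon).
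\]
This representation exists because the limiting covariance matrix is positive semidefinite for any number of replicas and any signs. Averaging many replicas of each sign shows that $p\gamma_j(Q;\cdot,\cdot)$ is a covariance. Subtracting two replicas of equal sign shows that $v_j\ge0$.

The variable $U_2$ does not depend on $\epsilon$. Since $p\Phi'(Q)/R=L$, we can write $U_1(\epsilon)=U_0+\epsilon\sqrt LZ$, with $U_0$ a centered Gaussian that may be correlated with $Z$. Put $\kappa=(p/2-\beta/g)\Phi'(1)/R$. The mean over $Z_a$ of the exponential of \eqref{eq:h} has logarithm
\[
U_j(\epsilon)+\frac{p-\beta/g}2\gamma_j(1;\epsilon,\epsilon)-\frac p2\gamma_j(Q;\epsilon,\epsilon)=
\begin{cases}
U_0+\kappa-L/2+\epsilon(\sqrt LZ+E),&j=1,\\
U_2+\kappa+mE-QL/2,&j=2.
\end{cases}
\]
In system 1 the signs $\epsilon^a$ are independent and uniform. For system 2, pass to any subsequence along which $\G_2\{\epsilon\}\Rightarrow T$. In the limit, the signs are then conditionally independent with mean $T$. Lemma~\ref{lem:sample}, applied to the pairs $(\epsilon^a,h(\bu^a))$, gives
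\begin{subequations}\label{eq:lim}
\begin{align}
\big(\G_1\{e^h\},\G_1\{\epsilon e^h\}\big)&\Rightarrow e^{U_0+\kappa-L/2}\big(\cosh(\sqrt LZ+E),\ \sinh(\sqrt LZ+E)\big),\\
\big(\G_2\{e^h\},\G_2\{\epsilon e^h\}\big)&\Rightarrow e^{U_2+\kappa+mE-QL/2}\,(1,\ T).
\end{align}
\end{subequations}

\subsection{Decoupling and Fixed-Point Equations}
By \eqref{eq:law} and \eqref{eq:lim}, every subsequential limit $T$ has the law of $\tanh(\sqrt LZ+E)$. In the original coordinates, $\G_2\{\epsilon\}$ is $s_{K+1}\hat s_{K+1}$, and it is independent of $\bs$. Since the labels are exchangeable and $Z$ is symmetric, Proposition~\ref{prop:dec} follows. Exchangeability also gives $m=\lim\E\,\G_2\{\epsilon\}$ and $Q=\lim\E(\G_2\{\epsilon\})^2$, which is \eqref{eq:fix}.

\subsection{Replica Symmetric Free Energy}
Lemma~\ref{lem:one}, and \eqref{eq:cav} with \eqref{eq:lim}, give the two increments
\begin{align*}
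\E\log\mathcal Z_{K,N+1}-\E\log\mathcal Z_{K,N}&\to-\frac12\Big[\frac fg+\log g\Big],\\
\E\log\mathcal Z_{K+1,N}-\E\log\mathcal Z_{K,N}&\to\E\log\big(2\cosh(\sqrt LZ+E)\big)-mE-\frac{(1-Q)L}2.
\end{align*}
These limits hold along every sequence with $K/N\to R$. Join $(1,1)$ to $(K,N)$ by an increasing lattice path within bounded distance of the straight segment. For any $\varepsilon>0$ and all large $N$, every step outside a fixed bounded region is then within $\varepsilon$ of its limit. Summing the $N-1$ steps of the first kind and the $K-1$ steps of the second gives $\frac1N\E\log\mathcal Z_{K,N}\to-F_\beta(Q,m)$. This proves Proposition~\ref{prop:rs}.

Finally, in the setting of Remark~\ref{rem:even}, all fields above are even functions, so folding changes neither $\bxi$ nor $h$. Fold both systems on $\{\pm1\}^{K+1}$ by the sign of the sum of the first $K$ coordinates. In system 1 the last label remains an independent uniform sign. In system 2 this folding agrees with that of Remark~\ref{rem:even} with probability tending to one, because $m>0$. The proof then applies to the folded measures without further change. \hfill$\square$

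\begin{thebibliography}{99}
\bibitem{tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol.~174, 2019.
\bibitem{sourlas} N. Sourlas, ``Spin-glass models as error-correcting codes,'' \emph{Nature}, vol.~339, 1989.
\bibitem{fyodorov} Y. V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' arXiv:1805.06982.
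\bibitem{source} A. Bereyhi, B. Loureiro, F. Krzakala, R. R. M\"uller, and H. Schulz-Baldes, ``Bayesian inference with nonlinear generative models: Comments on secure learning,'' arXiv:2201.09986.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{KM} S. B. Korada and N. Macris, ``Tight bounds on the capacity of binary input random CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GLM} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~116, 2019.
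\bibitem{CX} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615.
\bibitem{EK} A. El Alaoui and F. Krzakala, ``Estimation in the spiked Wigner model: A short proof of the replica formula,'' arXiv:1801.01593.
\bibitem{CCM} F. Camilli, P. Contucci, and E. Mingione, ``Interpolation is all you need: Mean-field spin-glasses beyond convexity,'' arXiv:2612.24240.
\bibitem{mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' arXiv:1811.01432.
\bibitem{DM} T. Dominguez and J.-C. Mourrat, \emph{Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton--Jacobi Approach}, arXiv:2311.08976.
\bibitem{CI} H.-B. Chen and V. Issa, ``Differentiability and overlap concentration in optimal Bayesian inference,'' arXiv:2501.08786.
\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace, and E. Mingione, ``Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula,'' arXiv:2612.04281.
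\bibitem{barbier} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' arXiv:1904.02808.
\bibitem{reeves} G. Reeves, ``Information-theoretic limits for the matrix tensor product,'' arXiv:2005.11273.
\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, ``Extended variational principle for the Sherrington--Kirkpatrick spin-glass model,'' \emph{Phys. Rev. B}, vol.~68, 2003.
\bibitem{talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I: Basic Examples}. Springer, 2011.
\bibitem{BCPS} J. Barbier, W.-K. Chen, D. Panchenko, and M. S\'aenz, ``Performance of Bayesian linear regression in a model with mismatch,'' arXiv:2107.06936.
\end{thebibliography}

\end{document}
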